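\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{On the Maximum Number of Subsequences of an $r$-Run String: A Proof by Reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The number of outputs that a deletion channel can produce from a given string is closely tied to the runs of that string. Li, Wang, and Fu, extending a binary theorem of Liron and Langberg, showed that among $q$-ary strings of length $rk$ with $r$ runs, this number is largest when every run has length $k$ and the run symbols cycle through the alphabet. In this paper we give a short, self-contained proof of their theorem for every $q\ge 2$ and every number of deletions. The main step, previously proved through recurrences, boundary cases, and an induction, becomes a single injection that reflects the middle part of a subsequence. We also give brief proofs of their lower bound for $r$-run strings and of the fact that the maximum for length $rk$ can be computed in polynomial time.
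\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{et} $q\ge 2$, and let $\Sigma_q^n$ be the set of strings of length $n$ over the alphabet $\Sigma_q=\{0,1,\ldots,q-1\}$. We write $Y\preceq X$ if $Y$ is a subsequence of $X$. For $X\in\Sigma_q^n$ and $0\le t\le n$, the strings that can result from $t$ deletions form the \emph{deletion ball}
\[
D_t(X)=\{Y\in\Sigma_q^{n-t}\mid Y\preceq X\}.
\]
Its size is a basic quantity in the study of deletion-correcting codes and sequence reconstruction \cite{L0,WLF}. It is usually estimated in terms of the \emph{runs} of $X$, which are its maximal blocks of equal symbols.

For a string $X$ with $r$ runs, the first estimates go back to Levenshtein \cite{L0}:
\[
\binom{r-t+1}{t}\le |D_t(X)|\le\binom{r+t-1}{t}.
\]
Calabi and Hartnett \cite{Calabi} found that, when only the length is prescribed, the largest ball belongs to a string that cycles through the alphabet. Hirschberg and Regnier \cite{Hirschberg} evaluated this maximum and sharpened the lower estimate.

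When the number of runs is prescribed as well, two other strings become extremal. Let $S(x_1,\ldots,x_r)$ be the string whose $i$-th run consists of $x_i\ge1$ copies of $(i-1)\bmod q$. Thus $S(1,3,1,2)=0111200$ for $q=3$. The \emph{balanced string} is $B_{r,k;q}=S(k,\ldots,k)$, with $r$ runs. The \emph{unbalanced string} $A_{r,n}$ is the binary string that starts with $0$ and has $r$ runs, of lengths $1,\ldots,1,n-r+1$. Every $X\in\Sigma_q^n$ with $r$ runs satisfies
\begin{equation}\label{eq:known}
|D_t(A_{r,n})|\le |D_t(X)|\le |D_t(B_{r,\lceil n/r\rceil;q})|,
\end{equation}
and the upper bound is attained when $r\mid n$. Liron and Langberg \cite{Liron} proved this for $q=2$, and Li, Wang, and Fu \cite{LWF} proved it for all $q$. The maximality of $B_{r,k;q}$ for $n=rk$ is the main theorem of the latter paper \cite[Theorem 17]{LWF}.

In both papers, the difficult part is a balancing lemma, which allows a long run to be shortened and a short run to be lengthened without shrinking the ball. It is proved by deriving recurrences that remove an end run, verifying four boundary configurations, and inducting on the number of runs outside the modified part. See \cite[Lemmas II.3, II.7, II.8]{Liron} and \cite[Lemmas 11--13, 15, 16]{LWF}. The $q$-ary argument also uses a recurrence with negative terms, and its induction splits into several further cases.

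\subsection{Our main contributions}
We give a simpler proof of the maximality of balanced strings (Theorem \ref{thm:main}), for all $q\ge2$ and all $r$, $k$, and $t$.

The new part is an injective proof of the balancing lemma (Lemma \ref{lm:balance}). We observe that the balancing operation reflects a substring: it reverses that substring and renames its symbols. Applying the same reflection to the middle of a subsequence that is lost under the operation produces one that is gained. This proof of the lemma uses no recurrence, no induction, and no case distinction. To our knowledge, it is new even for $q=2$.

The surrounding outline is taken from earlier work. The reduction to cyclic run symbols (Lemma \ref{lm:cyclic}) is \cite[Lemma 10]{LWF}, whose proof we shorten by inducting on the length of the subsequence. The choice of the two runs to balance and the padding in Corollary \ref{cor:pad} come from \cite{Liron}. To locate the middle of a subsequence we match greedily from both ends. This is a standard device: compare Simon's formula for subword distance, recalled in \cite[Section 2]{SV}, and the decomposition of ball intersections in \cite[Lemma 9]{WLF}. Reversing a segment is also a classical move in extremal problems for continuants \cite{MS}.

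For completeness, we also prove the lower bound in \eqref{eq:known} directly, without a reduction to the binary theorem, and we compute the upper bound by a standard dynamic program. No proof below relies on a cited result. We do not rederive the closed-form expression or the asymptotic comparison in \cite{LWF}.

\subsection{Organization of this Paper}
Section \ref{sec2} fixes the notation. Section \ref{sec3} treats the lower bound and is not needed afterwards. Section \ref{sec4} proves the main theorem. Section \ref{sec5} evaluates the upper bound, and Section \ref{sec6} contains closing remarks.

\section{Definitions and Preliminaries}\label{sec2}
Uppercase letters denote strings, juxtaposition denotes concatenation, and $\epsilon$ is the empty string. Arithmetic on symbols is modulo $q$. We write $|X|$ for the length of $X$, and $X_{>p}$ for $X$ with its first $p$ symbols removed.

Let $N_m(X)$ be the number of distinct subsequences of $X$ of length $m$, so that $|D_t(X)|=N_{|X|-t}(X)$. If $X'\preceq X$, then $N_m(X')\le N_m(X)$. Reversal and permutations of the alphabet are bijections that preserve length and the relation $\preceq$, so they leave $N_m$ unchanged. We also use the usual count by first symbol (see, e.g., \cite{Hirschberg}).

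\begin{lemma}\label{lm:first}
Let $p_1<\cdots<p_s$ be the positions at which the distinct symbols of $X$ first occur. For $m\ge1$,
\[
N_m(X)=\sum_{l=1}^{s}N_{m-1}(X_{>p_l}).
\]
\end{lemma}
\begin{proof}
If the symbol $c$ first occurs at position $p$, then $cY\preceq X$ if and only if $Y\preceq X_{>p}$.
\end{proof}

\section{Unbalanced strings and the lower bound}\label{sec3}
Set $A_{0,n}=0^n$, and let $\alpha_m(r,n)=N_m(A_{r,n})$ for $0\le r\le n$. For $m\ge1$ and $r\ge2$, applying Lemma \ref{lm:first} to $A_{r,n}$ and to its reversal gives two recurrences, both used in \cite{Liron}:
\begin{align}
\alpha_m(r,n)&=\alpha_{m-1}(r-1,n-1)+\alpha_{m-1}(r-2,n-2) &&(n\ge r),\label{eq:a1}\\
\alpha_m(r,n)&=\alpha_{m-1}(r,n-1)+\alpha_{m-1}(r-2,r-2) &&(n>r).\label{eq:a2}
\end{align}

\begin{theorem}[Lower Bound]\label{thm:lower}
If $U\in\Sigma_q^n$ has at least $r\ge0$ runs, then $N_m(U)\ge N_m(A_{r,n})$ for every $m\ge0$.
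\end{theorem}
\begin{proof}
We use induction on $m$. The claim is clear if $m=0$ or $r\le1$. Otherwise, let $x$ be the length of the first run of $U$. By Lemma \ref{lm:first},
\[
N_m(U)\ge N_{m-1}(U_{>1})+N_{m-1}(U_{>x+1}).
\]
If $x=1$, the two suffixes have lengths $n-1$ and $n-2$, and at least $r-1$ and $r-2$ runs, respectively. The induction hypothesis and \eqref{eq:a1} give the claim. If $x\ge2$, then $n>r$, the suffix $U_{>1}$ has at least $r$ runs, and $U_{>x+1}$ has a subsequence of length $r-2$ with $r-2$ runs. The induction hypothesis and \eqref{eq:a2} give the claim.
\end{proof}

\section{Balanced strings}\label{sec4}
In this section we prove the main theorem by optimizing first the run symbols and then the run lengths.

\subsection{Cyclic operation}
\begin{definition}
A string is \emph{cyclic} if, whenever a run of the symbol $c$ is followed by another run, that run has the symbol $c+1$.
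\end{definition}
The string $S(x_1,\ldots,x_r)$ is cyclic, and so is every suffix of a cyclic string.

\begin{lemma}[Cyclic Run Symbols Are Optimal]\label{lm:cyclic}
Let $U,C\in\Sigma_q^n$ have the same sequence of run lengths, and let $C$ be cyclic. Then $N_m(U)\le N_m(C)$ for every $m\ge0$.
\end{lemma}
\begin{proof}
We use induction on $m$, the case $m=0$ being trivial. Let the runs start at positions $e_1<\cdots<e_r$. The first occurrences of symbols in $C$ are at $e_1,\ldots,e_{\min\{q,r\}}$. Each of the first occurrences $p_1<\cdots<p_s$ in $U$ starts a run, so $s\le\min\{q,r\}$ and $p_l\ge e_l$. Lemma \ref{lm:first}, the induction hypothesis, and the relation $C_{>p_l}\preceq C_{>e_l}$ now give
\[
N_m(U)=\sum_{l=1}^sN_{m-1}(U_{>p_l})\le\sum_{l=1}^sN_{m-1}(C_{>p_l})\le\sum_{l=1}^sN_{m-1}(C_{>e_l})\le N_m(C).\qedhere
\]
\end{proof}

\subsection{Balancing operation}
The next statement is the balancing lemma of \cite[Lemma 15]{LWF}.

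\begin{lemma}[Balancing by Reflection]\label{lm:balance}
Let $U=S(x_1,\ldots,x_r)$. Suppose that $i<j$, that $x_i\ge x_j+2$, and that the possibly empty sequence $x_{i+1},\ldots,x_{j-1}$ equals its reversal. Let $V$ be obtained from $U$ by shortening run $i$ by one and lengthening run $j$ by one. Then $|D_t(U)|\le|D_t(V)|$ for $0\le t\le|U|$.
\end{lemma}
\begin{proof}
We construct an injection from $D_t(U)\setminus D_t(V)$ into $D_t(V)\setminus D_t(U)$.

\emph{The reflection.} Let $a$ and $b$ be the symbols of runs $i$ and $j$. For any string $X$, let $X^*$ be obtained by reversing $X$ and replacing each symbol $c$ by $a+b-c$. This map is an involution that preserves $\preceq$.

Let $H$ consist of the last $x_j$ symbols of run $i$, followed by runs $i+1,\ldots,j$. Its run lengths read the same in both directions and its run symbols are $a,a+1,\ldots,a+(j-i)=b$, so $H^*=H$. Hence we can write
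\[
U=P\,aH\,Q,\qquad V=P\,Hb\,Q,\qquad (aH)^*=Hb.
\]
Here $P$ ends with $a$, because $x_i\ge x_j+2$. The run symbols of $Q$ are $b+1,b+2,\ldots$, so any occurrence of $b$ in $Q$ is preceded in $Q$ by all the other symbols.

\emph{The core.} Given a string $Y$, let $L$ be its longest prefix with $L\preceq P$, and let $R$ be its longest suffix with $R\preceq Q$. If $|L|+|R|<|Y|$, we write $Y=LZR$ and call the nonempty string $Z$ the \emph{core} of $Y$. For such a $Y$ and every string $X$,
\begin{equation}\label{eq:core}
Y\preceq PXQ\iff Z\preceq X.
\end{equation}
Indeed, in an embedding of $Y$ into $PXQ$, the maximality of $L$ and $R$ prevents any symbol of $Z$ from being matched in $P$ or in $Q$. The converse is immediate.

\emph{The injection.} Let $Y\in D_t(U)\setminus D_t(V)$. Then $|L|+|R|<|Y|$, since otherwise $Y\preceq PQ\preceq V$. Write $Y=LZR$ as above, and define
\[
\varphi(Y)=LZ^*R.
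\]
By \eqref{eq:core}, we have $Z\preceq aH$ and $Z\not\preceq Hb$. In particular $Z\not\preceq H$, so $Z$ begins with $a$, and therefore $Z^*$ ends with $b$. We check that $L$ and $R$ are still maximal in $\varphi(Y)$.
\begin{itemize}
\item If $Lc\preceq P$ for some symbol $c$, then $La\preceq P$, because $P$ ends with $a$. This contradicts the maximality of $L$ in $Y$.
\item If $bR\preceq Q$, then $cR\preceq Q$ for every symbol $c$, because all other symbols precede $b$ in $Q$. This contradicts the maximality of $R$ in $Y$.
\end{itemize}
Thus the core of $\varphi(Y)$ is $Z^*$. Reflecting this core recovers $Y$, so $\varphi$ is injective. Finally, $Z^*\preceq(aH)^*=Hb$ and $Z^*\not\preceq(Hb)^*=aH$. Since $|\varphi(Y)|=|Y|$, \eqref{eq:core} gives $\varphi(Y)\in D_t(V)\setminus D_t(U)$.
\end{proof}

\subsection{Balanced strings}
The two lemmas now yield the main theorem.

\begin{theorem}\label{thm:main}
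Let $q\ge2$, $r,k\ge1$, and $0\le t\le rk$. Every $U\in\Sigma_q^{rk}$ with $r$ runs satisfies
\[
|D_t(U)|\le|D_t(B_{r,k;q})|.
\]
Equality holds for every string obtained from $B_{r,k;q}$ by permuting the alphabet.
\end{theorem}
\begin{proof}
By Lemma \ref{lm:cyclic}, the maximum of $|D_t(U)|$ over these strings is attained by some $S(x_1,\ldots,x_r)$. Choose such a maximizer with $\sum_l x_l^2$ as small as possible.

Suppose that $|x_i-x_j|\ge2$ for some $i<j$, and take such a pair with $j-i$ minimal. Reversing $S(x_1,\ldots,x_r)$ and replacing each symbol $c$ by $r-1-c$ gives $S(x_r,\ldots,x_1)$, so we may assume that $x_i\ge x_j+2$. For $i<l<j$, the minimality of $j-i$ gives
\[
x_i-1\le x_l\le x_j+1\le x_i-1.
\]
The intermediate run lengths are therefore all equal. Lemma \ref{lm:balance} then produces a maximizer whose sum of squares is smaller by $2(x_i-x_j-1)>0$, a contradiction.

Hence any two run lengths differ by at most one. Their average is the integer $k$, so they all equal $k$. The last assertion holds because permuting the alphabet preserves the size of a ball.
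\end{proof}

The following example shows the injection behind one balancing step.

\begin{example}\label{ex1}
Let $q=3$, $t=3$, $U=S(1,3,1,1,2)=01112011$, and $(i,j)=(2,4)$. Then $V=01120011$, with $a=1$, $b=0$, $P=01$, $H=120$, and $Q=11$. The reflection reverses a string and exchanges $0$ with $1$. Table \ref{tab1} lists the six strings of $D_3(U)\setminus D_3(V)$ and their images.
\begin{table}[htbp]
\centering
\caption{The injection $\varphi$ in Example \ref{ex1}}\label{tab1}
\begin{tabular}{cccccc}
\toprule
$Y$ & $L$ & $Z$ & $R$ & $Z^*$ & $\varphi(Y)$\\
\midrule
$01110$ & $01$ & $110$ & $\epsilon$ & $100$ & $01100$\\
$01112$ & $01$ & $112$ & $\epsilon$ & $200$ & $01200$\\
$11101$ & $1$ & $110$ & $1$ & $100$ & $11001$\\
$11111$ & $1$ & $11$ & $11$ & $00$ & $10011$\\
$11120$ & $1$ & $1120$ & $\epsilon$ & $1200$ & $11200$\\
$11121$ & $1$ & $112$ & $1$ & $200$ & $12001$\\
\bottomrule
\end{tabular}
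\end{table}
\end{example}

Padding extends the upper bound to lengths that are not divisible by $r$.

\begin{corollary}\label{cor:pad}
Let $U\in\Sigma_q^n$ have $r\ge1$ runs, and let $k=\lceil n/r\rceil$. Then $|D_t(U)|\le|D_t(B_{r,k;q})|$ for $0\le t\le n$.
\end{corollary}
\begin{proof}
Let $W$ consist of $rk-n$ copies of the last symbol of $U$. The map $Y\mapsto YW$ is an injection from $D_t(U)$ into $D_t(UW)$, and Theorem \ref{thm:main} applies to $UW$.
\end{proof}

\section{Computing the upper bound}\label{sec5}
It remains to evaluate $|D_t(B_{r,k;q})|$. In \cite{LWF}, polynomial time for fixed $q$ is deduced from a closed-form expression. Tabulating Lemma \ref{lm:first} over suffixes is enough for this purpose, and it does not require $q$ to be fixed.

\begin{theorem}\label{thm:compute}
Let $n=rk$ and $q_1=\min\{q,r\}$. All the values $|D_t(B_{r,k;q})|$, $0\le t\le n$, can be computed with $O(q_1n^2)$ additions of $O(n)$-bit integers, and hence in time polynomial in $n$.
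\end{theorem}
\begin{proof}
For $0\le\ell\le n$, let $\beta(\ell,m)$ be the value of $N_m$ on the suffix of $B_{r,k;q}$ of length $\ell$. Then $\beta(\ell,0)=1$, and $\beta(0,m)=0$ for $m\ge1$. Put $\beta(\ell,m)=0$ for $\ell<0$. For $\ell\ge1$, the suffix is cyclic and has $\lceil\ell/k\rceil$ runs, all of length $k$ except possibly the first. Lemma \ref{lm:first} therefore gives
\[
\beta(\ell,m)=\beta(\ell-1,m-1)+\sum_{j=1}^{q_1-1}\beta\bigl((\lceil\ell/k\rceil-j)k-1,\;m-1\bigr)\qquad(1\le\ell,m\le n).
\]
There are $n^2$ such entries, each at most $2^n$, and $|D_t(B_{r,k;q})|=\beta(n,n-t)$.
\end{proof}

\section{Conclusion}\label{sec6}
We have given a short proof that balanced strings have the largest deletion balls among $q$-ary strings of length $rk$ with $r$ runs. Counting by first symbol settles the run symbols, and one reflection settles the run lengths. When $r\nmid n$, the same proof shows that, for each $t$, some maximizer is cyclic and has all its run lengths in $\{\lfloor n/r\rfloor,\lceil n/r\rceil\}$. It does not determine the order of the long and short runs, so the question of characterizing the maximizers in that case, raised in \cite{LWF}, is not settled here.

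\end{document}
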